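\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PA}{\mathsf{PA}}
\newcommand{\IS}{\mathsf{I\Sigma}_1}
\newcommand{\GL}{\mathsf{GL}}
\newcommand{\M}{\mathfrak M}
\newcommand{\D}{\mathfrak D}
\newcommand{\op}[1]{\langle #1\rangle}
\newcommand{\sbx}{\triangle}
\newcommand{\sdi}{\nabla}

\title{Undecidability of the positive theory and decidability of unification
with parameters for the provability algebra of Peano arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider statements `$Q_1X_1\dots Q_nX_n$: $T$ proves
$\varphi(X_1,\dots,X_n)$', where $\varphi$ is a modal formula, $\Box$ is
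provability in $T$, and the quantifiers range over sentences. Here $T$ is a
recursively axiomatised extension of Peano arithmetic that proves no sentence
$\Box^n\bot$. We show that the truth of these statements is undecidable, already
for the prefix $\exists^*\forall$. Thus the provability algebra of $T$ has an
undecidable positive theory. For the prefix $\forall^*\exists^*$, which is the
arithmetical form of unification with parameters, truth is decidable and does
not depend on $T$. If $T$ is also $\Sigma_1$-unsound, we characterise the true
statements of all prefixes by finite games. They form a $\Pi^0_1$-complete set,
the same for all such $T$.
\end{abstract}

\section{Introduction}

The \emph{arithmetical unification problem with parameters} for a theory $T$
takes as input a modal formula $\varphi(\bar p,\bar q)$. It asks whether for all
sentences $\bar X$ there are sentences $\bar Y$ with
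$T\vdash\varphi(\bar X,\bar Y)$, where $\Box$ is read as provability in $T$.
Many incompleteness theorems are positive instances. For example, the formalised
Rosser theorem gives solutions of
\begin{equation}\label{rosser}
\Box(p\to q)\lor\Box(p\to\neg q)\to\Box\neg p .
\end{equation}
These solutions require self-reference beyond that of the provability logic
$\GL$: no modal formula substituted for $q$ turns \eqref{rosser} into a theorem
of $\GL$.

A more general problem is obtained by ordering the atoms and letting each
unknown depend only on the parameters that precede it. This amounts to an
arbitrary quantifier prefix. The existence of partially conservative sentences,
for instance, needs the prefix $\exists\forall$. In equational unification such
orderings are called linear constant restrictions, and they correspond to the
positive theory of the variety \cite{BS}. Here they correspond to the positive
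theory of the \emph{provability algebra} $\M_T$, the Lindenbaum algebra of $T$
with the operator $\Box$.

For the logic $\GL$, unification with parameters is decidable \cite{Ryb}. Wolter
and Zakharyaschev \cite{WZ} showed that the universal modality makes unification
undecidable for $\mathsf K$ and $\mathsf{K4}$, and noted that the same holds for
$\GL$. The universal modality was only recently eliminated from their result on
$\mathsf K$ \cite{Paw}. In the language of $\M_T$, the universal modality
corresponds to the use of negated equations. With negation, one block of
quantifiers can be decided by Solovay's theorems \cite{Sol,BV}. On the other
hand, Shavrukov \cite{Sh97} proved that the first-order theory of $\M_{\PA}$ is
undecidable and differs from that of $\M_{\mathsf{ZF}}$; see also \cite{AB}. We
ask what happens without negation.

Throughout the introduction, $T$ is a recursively axiomatised extension of $\PA$
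that proves no sentence $\Box^n\bot$.

\emph{Our first result is that the positive theory of $\M_T$ is undecidable.
A single equation with the prefix $\exists^*\forall$ suffices.}

The difficulty is that an equation cannot say that a sentence is consistent. So
it cannot directly demand that the structure encoding a computation be
non-empty. We overcome this by placing arbitrarily long stretches of the
structure between two consecutive iterations of $\Box$. For this purpose we
construct, for each $W$, an approximate $W$th root of the provability predicate.
The idea of such roots comes from slow provability \cite{FRW}, and in particular
from the square root of provability in $\PA$ found by Henk and Pakhomov
\cite{HP}.

\emph{Our second result is that arithmetical unification with parameters is
decidable, and that the answer does not depend on $T$.}

The algorithm solves a finite game. Winning strategies of one player yield
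self-referential solutions, and those of the other yield parameters with no
solution. The closest published results that we know are Shavrukov's embedding
theorem \cite{Sh93}, which has no parameters, and the decision procedure of
Lindstr\"om and Shavrukov \cite{LS} for the $\forall\exists$ theory of the
lattice of $\Sigma_1$-sentences, which has no $\Box$.

\emph{Our third result is that, for $\Sigma_1$-unsound $T$, a sequence of finite
games characterises the true equations with arbitrary prefixes. These form a
$\Pi^0_1$-complete set that does not depend on $T$.}

So in this case further quantifier alternations add no complexity. For
$\Sigma_1$-sound $T$ and arbitrary prefixes we prove only that the game
condition is necessary.

Section~\ref{prelim} gives the definitions and a lemma used in all three proofs.
Section~\ref{undec} proves the first result, and Section~\ref{games} the other
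two. Section~\ref{appl} draws some consequences.

\section{Unification in provability algebras}\label{prelim}

By a \emph{theory} we mean a consistent extension $T$ of $\PA$, possibly in a
larger language, given by a primitive recursive set of axioms. A \emph{proof} is
the code of a $T$-proof, $\Box$ is the usual provability predicate, and
$\Diamond=\neg\Box\neg$. The theory has \emph{infinite height} if
$T\nvdash\Box^n\bot$ for all $n$. Every $\Sigma_1$-sound theory has infinite
height, and so does the $\Sigma_1$-unsound theory
$\PA+\neg\mathrm{Con}(\mathsf{ZF})$.

We use standard facts about arithmetisation \cite{HaP}: provable
$\Sigma_1$-completeness, L\"ob's theorem, the diagonal lemma, the recursion
theorem and partial truth definitions. We also use that $\IS$ is finitely
axiomatisable and that $\PA$ proves its uniform reflection schema. Free
variables under a provability predicate stand for numerals. Formulas that are
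$\Sigma_1$ or $\Sigma_2$ provably in $\IS$ are assumed to be written in that
form. A \emph{witness} of a $\Sigma_1$-sentence $\exists x\,\delta(x)$, with
$\delta$ bounded, is a number satisfying $\delta$.

\begin{definition}
A \emph{quantified equation} is an expression $\Xi=Q_1p_1\dots Q_np_n\,\varphi$,
where $Q_i\in\{\forall,\exists\}$ and $\varphi(p_1,\dots,p_n)$ is a formula of
the basic modal language. We write $\M_T\models\Xi$ if
$$
Q_1X_1\dots Q_nX_n\quad T\vdash\varphi(X_1,\dots,X_n),
$$
where the $X_i$ range over the sentences of $T$.
\end{definition}

Call a formula \emph{tame} if it is a Boolean combination of arithmetical
formulas and arbitrary sentences. By cases on the sentences, $T$ proves
induction for tame formulas. For a finite set $E$ of sentences, let $\Gamma(E)$
consist of the Boolean combinations of $\Sigma_2$-sentences and members of $E$.
This class has a tame truth definition $\mathrm{Tr}$. That is,
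$T\vdash\mathrm{Tr}(\delta)\leftrightarrow\delta$ for all $\delta\in\Gamma(E)$,
and $\PA$ verifies this. We write $Y^1$ for $Y$ and $Y^0$ for $\neg Y$.

The next lemma produces a sentence that obeys a growing list of constraints and
is otherwise conservative. It is a variant of the constructions of partially
conservative sentences due to Guaspari, Solovay and Lindstr\"om \cite{Gua,Lin}.
Formalised constructions of this kind are used in \cite{Sh97b}.

\begin{lemma}\label{select}
Let $E$ be a finite set of sentences, and let $\gamma_0(t)$ and $\gamma_1(t)$ be
tame formulas with $T\vdash\gamma_b(t+1)\to\gamma_b(t)$ for $b=0,1$. One can
find, primitive recursively, a sentence $Y$ such that:
\begin{itemize}
\item[(a)] $T\vdash\beta(0)$ and $T\vdash\forall t\,\Box\beta(t)$, where
$\beta(t)$ is
$$
\gamma_0(t)\lor\gamma_1(t)\ \to\ (Y^0\land\gamma_0(t))\lor(Y^1\land\gamma_1(t));
$$
\item[(b)] $T\vdash\forall\delta\in\Gamma(E)\,
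\big(\Box(Y^b\to\delta)\to\exists t\,\Box(\gamma_b(t)\to\delta)\big)$ for
$b=0,1$.
\end{itemize}
\end{lemma}

\begin{proof}
Say that $n$ is a \emph{$b$-lie} if $\gamma_b(n)$ holds and $n$ is a proof of
$Y^b\to\delta$ for some $\delta\in\Gamma(E)$ with $\neg\mathrm{Tr}(\delta)$. By
the diagonal lemma, let $Y$ say: either the least lie is a $1$-lie, or there are
no lies and $\forall t\,(\gamma_0(t)\to\gamma_1(t))$. Thus, if the least lie is
a $b$-lie, then $Y^b$ holds.

For each $n$, the theory $T$ proves that $n$ is not the least lie. This is clear
unless $n$ is a proof of some $Y^b\to\delta$. If it is, then $T$ proves
$Y^b\to\mathrm{Tr}(\delta)$, whereas $n$ being the least lie would give
$Y^b\land\neg\mathrm{Tr}(\delta)$. The argument formalises in $\PA$. Hence,
verifiably in $\PA$, for each $n$ the theory $T$ proves that there is no lie
$\le n$.

For (b), let $n$ be a proof of $Y^b\to\delta$. Since $T$ proves that $n$ is not
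a lie, it proves $\gamma_b(n)\to\delta$.

For (a), it suffices to derive $\beta(t)$ in $T$ from the absence of lies
$\le t$. Assume $\gamma_0(t)\lor\gamma_1(t)$. If the least lie is a $b$-lie
$n>t$, we have $Y^b$ and $\gamma_b(n)$, and so $\gamma_b(t)$. If there are no
lies and $Y$ holds, we have $\gamma_1(t)$. If there are no lies and $Y$ fails,
then $\gamma_0(t')\land\neg\gamma_1(t')$ for some $t'$. This gives $\gamma_0(t)$
both when $t\le t'$ and when $t>t'$.
\end{proof}

\section{Unification with a restricted parameter}\label{undec}

\begin{theorem}\label{main1}
Let $T$ be a theory of infinite height. It is undecidable whether a given
quantified equation with prefix $\exists^*\forall$ holds in $\M_T$.
\end{theorem}

The proof is by reduction from a tiling problem. A \emph{domino system} is a
triple $\D=(\Theta,H_1,H_2)$, where $\Theta$ is a finite non-empty set and
$H_1,H_2\subseteq\Theta^2$. A \emph{tiling} is a map $g:\mathbb Z^2\to\Theta$
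such that $(g(x,y),g(x+1,y))\in H_1$ and $(g(x,y),g(x,y+1))\in H_2$ for all
$x,y$. It is \emph{periodic} if it has periods $(m,0)$ and $(0,m)$ for some
$m>0$. We use the theorem of Gurevich and Koryakov \cite{GK} (see also
\cite{BGG}) in the following form.

\begin{fact}\label{domino}
From a Turing machine one can compute a domino system that has a periodic tiling
if the machine accepts the empty input, and has no tiling if the machine halts
and rejects it.
\end{fact}

Call $\D$ \emph{helical} if there are a periodic function
$\tau:\mathbb N\to\Theta$ and numbers $n_1,n_2$ such that
\begin{equation}\label{helix}
(\tau(n),\tau(n+n_d))\in H_d\qquad\text{for all $n$ and }d=1,2 .
\end{equation}
In Fact~\ref{domino} we may replace `has a periodic tiling' by `is helical'. To
see this, pass to the system whose tiles are the triples $(\theta,\theta',f)$
with $(\theta,\theta')\in H_1$ and $f\in\{0,1\}$. The right neighbour of such a
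tile must have the form $(\theta',\theta'',f)$. The first component of its upper
neighbour must be an $H_2$-successor of $\theta$ if $f=0$, and of $\theta'$ if
$f=1$. A tiling for the new system gives one for the old system by shifting
rows. Conversely, let $g$ be a tiling for the old system with periods $(m,0)$
and $(0,m)$. Put
$$
\tau(n)=\big(g(\lfloor n/m\rfloor,n),\ g(\lfloor n/m\rfloor+1,n),\ f(n)\big),
$$
where $f(n)=1$ iff $m$ divides $n+1$. Then $\tau$ has period $m^2$ and satisfies
\eqref{helix} for the new system with $n_1=m$ and $n_2=1$.

We now associate a quantified equation with $\D$. A \emph{colour} is a pair
$c=(\theta,i)\in\Theta\times\mathbb Z_3$, and $i$ is its \emph{phase}. For
$d=1,2$, a pair of colours $((\theta,i),(\theta',i'))$ is a \emph{$d$-step} if
either $i'=i+1$, or $i'=i$ and $(\theta,\theta')\in H_d$. Take an atom $r_c$ for
each colour, an atom $a_d$ for each letter $d\in\{1,2,1^+,2^+\}$, and one more
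atom $q$. Put
$$
\op d\chi=\Diamond(a_d\land\chi),\qquad y=\Diamond q .
$$
Let $\varphi_\D$ be the conjunction of the formulas below, for all colours. In
(A2), $d$ and $e$ range over all four letters. Elsewhere $d\in\{1,2\}$.
\begin{itemize}
\item[(A1)] $\bigvee_c r_c$;
\item[(A2)] $\op d\op e(r_c\land y)\leftrightarrow\op e\op d(r_c\land y)$
\ and\ $\op1\op{2^+}y\leftrightarrow\op{1^+}\op2y$;
\item[(A3)] $\Diamond\Diamond y\to\op dy$;
\item[(A4)] $\Diamond\Diamond\op1y\to\Diamond(\op1y\land\neg\op{1^+}y)$;
\item[(A5)] $r_{(\theta,i)}\land\op dy\to\op{d^+}y\lor
\op d\big(y\land\bigvee_{\theta'}r_{(\theta',i)}\big)$;
\item[(A6)] $r_c\land\op d(r_{c'}\land y)\to\op{d^+}y$, whenever $(c,c')$ is not
a $d$-step.
\end{itemize}
Let $\Xi_\D$ be $\exists\bar a\,\exists\bar r\,\forall q\,\varphi_\D$. One may
think of $\op1$ and $\op2$ as the two moves in a grid, and of $\op{d^+}$ as a
slightly longer move than $\op d$. The use of commuting operators to obtain a
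grid is familiar from products of modal logics \cite{GKWZ}.

\begin{lemma}\label{sound}
If $T$ has infinite height and $\M_T\models\Xi_\D$, then $\D$ has a tiling.
\end{lemma}

\begin{proof}
We compute in $\M_T$, with witnesses for $\bar a$ and $\bar r$ fixed. The
formulas (A1)--(A6) hold for every element $y$ of the form $\Diamond z$, and
each $\op dz$ has this form. For a word $v$, let $\op v$ be the corresponding
sequence of operators.

Fix $n\ge1$ and put $y=\Diamond\top$, $w=1^n2^n$ and $w^+=1^+1^{n-1}2^n$. By
(A1) and (A2),
\begin{equation}\label{plus}
\op vy=\op{w^+}y
\end{equation}
whenever $v$ is a permutation of $w$ with one letter marked by $+$. By (A3),
$\op wy\ge\Diamond^{4n+1}\top$. Since $T$ has infinite height,
$\Diamond\Diamond\op wy\ne\bot$. So (A4) gives
$$
h:=\op wy\land\neg\op{w^+}y\ \ne\ \bot .
$$
A \emph{path} is a sequence $c_0,d_1,c_1,\dots,d_{2n},c_{2n}$, where the $c_j$
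are colours and the word $d_1\dots d_{2n}$ is a permutation of $w$. It is
\emph{realised} if
$$
h\land r_{c_0}\land\op{d_1}\big(r_{c_1}\land\dots\land
\op{d_{2n}}(r_{c_{2n}}\land y)\dots\big)\ne\bot .
$$
We make three observations.

(i) \emph{Some path with word $w$ and constant phase is realised.} Start with
$h\land\op wy$ and insert the colours from left to right. The first is supplied
by (A1) and each further one by (A5). By \eqref{plus}, the disjunct with $d^+$
in (A5) contributes an element disjoint from $h$.

(ii) \emph{In a realised path, every $(c_{j-1},c_j)$ is a $d_j$-step.}
Otherwise, delete all the other colours and apply (A6) and \eqref{plus}. This
gives $h\land\op{w^+}y\ne\bot$, which is false.

(iii) \emph{In a realised path of constant phase, a segment $c,1,c',2,c''$ can
be replaced by some $c,2,\tilde c,1,c''$ so that the path remains realised and
of constant phase.} By (A1) and (A2), some $\tilde c$ gives a realised path. By
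(ii), each of the two new steps adds $0$ or $1$ to the phase. Together they add
$0$ modulo $3$, so both add $0$.

Regard paths as monotone lattice paths from $(0,0)$ to $(n,n)$. Starting from
the path in (i), sweep the square by $n^2$ applications of (iii). Each point is
coloured once, and each edge lies on one of the paths. All phases agree, so by
(ii) the square is correctly tiled. Since $n$ was arbitrary, K\"onig's lemma
gives a tiling.
\end{proof}

To satisfy $\Xi_\D$ we need an approximate root $\sbx$ of $\Box$, together with
a clock that advances by one tick for each application of $\sbx$. The formula
$\lambda(j)$ below says that the $j$th tick occurs.

\begin{lemma}\label{root}
Let $W\ge1$. There are a $\Sigma_1$-formula $\lambda(j)$ and a provability
predicate $\sbx$ for a $\Sigma_1$-defined extension of $\IS$ with the following
properties. First, $\IS$ proves $\lambda(0)$ and $\lambda(j+1)\to\lambda(j)$.
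Second, for each $m\ge1$, $\IS$ proves that for all $j$ and all
$\Sigma_1$-sentences $\sigma$:
\begin{itemize}
\item[(C0)] if $\forall i\,\lambda(i)$ and $\sbx\sigma$, then $\sigma$ is true;
\item[(C1)] $\lambda(j)\to\sbx^m\lambda(j+m)$;
\item[(C2)] $\neg\lambda(j+1)\land\sbx^m(\sigma\lor\lambda(j+m+1))
\to\sbx^m\sigma$;
\item[(C3)] $\neg\lambda(j+1)\land\sbx^{m+1}\sigma\to
\sbx^m(\lambda(j+m+2)\to\sigma)$.
\end{itemize}
Third, $\PA$ proves that for all $\delta\in\Gamma(\emptyset)$,
\begin{equation}\label{between}
\sbx^W\delta\to\Box\delta\qquad\text{and}\qquad\Box\delta\to\sbx^{W+2}\delta .
\end{equation}
\end{lemma}

\begin{proof}
We define a finite or infinite sequence of ticks $0=t_0<t_1<\dots$, and let
$\lambda(j)$ say that $t_j$ exists. At time $t_{j+W}$ we \emph{release} all
sentences in $\Gamma(\emptyset)$ that have a $T$-proof $\le t_j$. A
\emph{$\sbx$-proof} of $\chi$ is a number $n$ that bounds the code of a
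derivation of $\chi$ from $\IS$ and the sentences released by time $n$. The
sentence $\sbx\chi$ says that $\chi$ has a $\sbx$-proof. We write it so that
each of its witnesses bounds a $\sbx$-proof of $\chi$. Finally, $t_{j+1}$ is the
least $t>t_j$ satisfying the following condition, if there is one:
\begin{quote}
for every $\Sigma_1$-sentence $\sigma$, if $\sigma$ or $\sigma\lor\lambda(j+1)$
has a $\sbx$-proof $\le t_j$, then $\sigma$ has a witness $\le t$.
\end{quote}
The construction up to any given time is primitive recursive in the codes of
$\lambda$ and $\sbx$. So the recursion theorem provides these formulas. The
predicate $\sbx$ satisfies the derivability conditions, $\Sigma_1$-completeness
and L\"ob's principle, provably in $\IS$.

Reason in $\IS$. Property (C0) is immediate.

For (C1) with $m=1$, suppose that $t_j$ exists. The finite list of sentences
with $\sbx$-proofs $\le t_j$ can be verified inside $\sbx$, and all these
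sentences are available there. Argue inside $\sbx$ and assume
$\neg\lambda(j+1)$. Then every $\sigma$ for which the condition requires a
witness is true. So $t_{j+1}$ exists after all.

For (C2) with $m=1$, let $n$ be a $\sbx$-proof of $\sigma\lor\lambda(j+2)$, and
assume $\neg\lambda(j+1)$. Inside $\sbx$ we know that tick $j+1$ has not
occurred by time $n$. So there $\lambda(j+2)$ implies $n\le t_{j+1}$, and hence
$\sigma$. Therefore $\sbx\sigma$.

Both properties extend to all $m$ by induction. For (C2), the induction
hypothesis, used inside $\sbx$, turns $\sbx^{m+1}(\sigma\lor\lambda(j+m+2))$
into $\sbx(\sbx^m\sigma\lor\lambda(j+2))$, and the case $m=1$ applies.

For (C3), let $n$ be a $\sbx$-proof of $\sbx^m\sigma$, and assume
$\neg\lambda(j+1)$. Argue inside $\sbx$ and assume $\lambda(j+m+2)$. As before,
$n\le t_{j+1}$. Then $\sbx^{m-1}\sigma$ has a $\sbx$-proof $\le t_{j+2}$, and so
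on, until $\sigma$ has a $\sbx$-proof $\le t_{j+m+1}$ and a witness
$\le t_{j+m+2}$. Thus $\sbx(\lambda(j+m+2)\to\sigma)$, and (C3) follows.

It remains to prove \eqref{between}, reasoning in $\PA$. There are two cases.

\emph{Case} 1: $\forall i\,\lambda(i)$. The released sentences are exactly the
theorems of $T$ in $\Gamma(\emptyset)$. So
$\sbx\delta\leftrightarrow\Box\delta$. By (C0), all $\sbx^m\delta$ with $m\ge1$
are equivalent.

\emph{Case} 2: $t_j$ is the last tick. Let $n$ be a $T$-proof of $\delta$. Tick
$j+1$ has not occurred by time $n$, so $\IS$ proves
$\lambda(j+W+1)\to\sbx\delta$. By (C1), $\sbx^{W+2}\delta$.

For the other implication, let $\zeta$ be the conjunction of the sentences in
$\Gamma(\emptyset)$ with $T$-proofs $\le t_j$. Let $\blacktriangle\chi$ say that
$\IS\vdash\zeta\to\chi$. Then $\IS$ proves
$\neg\lambda(j+W+1)\land\sbx\chi\to\blacktriangle\chi$ for all $\chi$. We show
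by induction on $m=1,\dots,W$ that $\IS$ proves
$$
\neg\lambda(j+W-m+1)\land\sbx^m\delta\to\blacktriangle^m\delta .
$$
The case $m=1$ has just been noted. For the step, assume $\neg\lambda(j+W-m)$
and $\sbx^{m+1}\delta$. The induction hypothesis gives
$\sbx(\blacktriangle^m\delta\lor\lambda(j+W-m+1))$. By (C2) we get
$\sbx\blacktriangle^m\delta$, and hence $\blacktriangle^{m+1}\delta$.

This induction has fixed length and is uniform in $j$, $\zeta$ and $\delta$. For
$m=W$ it shows that $\sbx^W\delta$ implies $\blacktriangle^W\delta$, and so
$\Box\blacktriangle^W\delta$. Now $T$ proves $\zeta$ and uniform reflection for
$\IS$. Therefore it proves $\blacktriangle\chi\to\chi$ for all
$\chi\in\Gamma(\emptyset)$, and we obtain $\Box\delta$.
\end{proof}

\begin{lemma}\label{complete}
If $\D$ is helical, then $\M_T\models\Xi_\D$.
\end{lemma}

\begin{proof}
Take $\tau,n_1,n_2$ as in \eqref{helix}. We may add multiples of the period of
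$\tau$ to $n_1$ and $n_2$. So, for a sufficiently large $W$, we can assume that
the numbers $m_d=3n_d$ satisfy $W+2\le m_d\le2W$. Put $m_{d^+}=m_d+1$. Take
$\sbx$ and $\lambda$ from Lemma~\ref{root}, and let $\sdi=\neg\sbx\neg$.

\begin{claim}\label{repr}
For each $m\ge W+2$ there is a sentence $A$ such that
$T\vdash\Diamond(A\land\delta)\leftrightarrow\sdi^m\delta$ for all
$\delta\in\Gamma(\emptyset)$.
\end{claim}

\begin{proof}[Proof of Claim]
Let $\zeta_t$ be the conjunction of those $\delta\in\Gamma(\emptyset)$ with code
$\le t$ for which $\sbx^m\delta$ has a witness $\le t$. Obtain $A$ from
Lemma~\ref{select} with $E=\emptyset$, $\gamma_0(t)=\top$ and
$\gamma_1(t)=\mathrm{Tr}(\zeta_t)$. Reason in $T$. If $\sbx^m\delta$, then
$\Box(A\to\delta)$ by part (a). Conversely, if $\Box(A\to\delta)$, then part (b)
gives $\Box(\zeta_t\to\delta)$ for some $t$. By \eqref{between},
$\sbx^m(\zeta_t\to\delta)$. Since $\sbx^m\zeta_t$, we get $\sbx^m\delta$. The
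claim is the dual of this equivalence.
\end{proof}

Interpret $a_d$ by the sentence that the claim gives for $m_d$. Let the colour
of a number $j$ be $(\tau(\lfloor j/3\rfloor),\,j\bmod3)$. Interpret $r_c$ by
the sentence `there is a last tick $t_j$, and $j$ has colour $c$'. For one fixed
colour, add the disjunct $\forall i\,\lambda(i)$. These sentences belong to
$\Gamma(\emptyset)$, and (A1) holds.

Let $q$ be interpreted by any sentence. Then $y$ is the negation of a
$\Sigma_1$-sentence. Working from the inside out, Claim~\ref{repr} lets us
replace each $\op d$ in $\varphi_\D$ by $\sdi^{m_d}$. Now (A2) is trivial.

By \eqref{between}, used once outside and once inside $\Box$, the theory $T$
proves $\sbx^{2W}\delta\to\Box\Box\delta$ for each $\delta\in\Gamma(\emptyset)$.
This gives (A3).

For (A4), put $z=\sdi^{m_1}y$. As in (A3), $\Diamond\Diamond z$ implies
$\sdi^{m_1}z$. L\"ob's principle for $\sbx$ gives
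$\sdi^{m_1}(z\land\neg\sdi z)$, and \eqref{between} gives
$\Diamond(z\land\neg\sdi z)$.

For (A5) and (A6), reason in $T$ and write $m=m_d$. If $\forall i\,\lambda(i)$,
then $\sdi^my\to\sdi^{m+1}y$ by (C0), and both formulas hold. Otherwise let
$t_j$ be the last tick, and let $c$ be the colour of $j$. By (C1) and (C2),
$\sdi^my$ implies
$$
\sdi^m\big(y\land\lambda(j+m)\land\neg\lambda(j+m+1)\big).
$$
Since the colour of $j+m$ has the same phase as $c$, this proves (A5).

Suppose that $(c,c')$ is not a $d$-step. By \eqref{helix}, $c'$ is the colour of
neither $j+m$ nor $j+m+1$. So $\IS$ proves
$r_{c'}\land\lambda(j+m)\to\lambda(j+m+2)$. By (C1), $\sdi^m(r_{c'}\land y)$
implies $\sdi^m(\lambda(j+m+2)\land y)$. By (C3), this implies $\sdi^{m+1}y$,
which proves (A6).
\end{proof}

By Lemmas~\ref{sound} and~\ref{complete}, we can compute from a Turing machine
an equation $\Xi_\D$ that holds in $\M_T$ if the machine accepts the empty
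input, and fails if it rejects. These two sets of machines are effectively
inseparable. Theorem~\ref{main1} follows.

\section{Unification games}\label{games}

We now define finite games $G_k(\Xi)$, for $k\ge1$, between two players called
Solver and Spoiler. We shall prove the following.

\begin{theorem}\label{main2}
Let $T$ be a theory of infinite height, and let $\Xi$ have prefix
$\forall^*\exists^*$. Then $\M_T\models\Xi$ iff Solver wins $G_1(\Xi)$. This
condition is independent of $T$ and decidable in exponential space.
\end{theorem}

\begin{theorem}\label{main3}
Let $T$ be a $\Sigma_1$-unsound theory of infinite height, and let $\Xi$ be any
quantified equation. Then $\M_T\models\Xi$ iff Solver wins $G_k(\Xi)$ for all
$k$. The set of such $\Xi$ is $\Pi^0_1$-complete.
\end{theorem}

Fix $\Xi=Q_1p_1\dots Q_np_n\,\varphi$. Let $\Phi$ be the set of all $\psi$ such
that $\Box\psi$ is a subformula of $\varphi$. The game $G_k$ considers $k$
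instances of each universal quantifier at once.

A \emph{node} is a sequence $u=(i_1,\dots,i_m)$ with $m\le n$, where $i_j<k$ if
$Q_j=\forall$, and $i_j=0$ if $Q_j=\exists$. A node of length $m>0$ is
\emph{universal} or \emph{existential} according to $Q_m$. Nodes of length $n$
are \emph{leaves}. We write $u|j$ for $(i_1,\dots,i_j)$.

A \emph{state} $s$ assigns a set $s_\ell\subseteq\Phi$ to each leaf $\ell$.
States are ordered by componentwise inclusion. A \emph{cell at $u$} is a triple
$(s,u,v)$, where $s$ is a state and $v\in\{0,1\}^{|u|}$. Its \emph{ancestors}
are the cells $(s,u|j,v|j)$ with $j\le|u|$, including the cell itself. The cell
with state $s$ at the empty node is the \emph{root cell} $\op s$. Two cells are
\emph{twins} if they differ only in the last bit of $v$.

A cell $(s,\ell,v)$ at a leaf evaluates the subformulas of $\varphi$: the atom
$p_j$ has value $v_j$, and $\Box\psi$ is true iff $\psi\in s_\ell$.

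The game has rounds $i=0,1,\dots$. In round $i$, Spoiler chooses a set $Z_i$ of
root cells and cells at universal nodes that contains no pair of twins. We
require $Z_0=\emptyset$ and $Z_i\supsetneq Z_{i-1}$ for $i>0$. Solver replies
with a state $s^i$, where $s^i\supseteq s^{i-1}$ for $i>0$. Informally, Spoiler
lists possibilities that have been refuted, and Solver lists formulas that are
to be provable.

Given $\pi=(Z_0,s^0,\dots,Z_r,s^r)$, define the \emph{$\pi$-safe} cells by
induction from the leaves.
\begin{itemize}
\item A cell at a leaf $\ell$ is $\pi$-safe if, for every $i\le r$, it has an
ancestor in $Z_i$ or satisfies $\varphi$ and all formulas in $s^i_\ell$.
\item Any other cell $(s,u,v)$ is $\pi$-safe if, for every child $u'$ of $u$,
the following holds. If $u'$ is universal, both $(s,u',v0)$ and $(s,u',v1)$ are
$\pi$-safe. If $u'$ is existential, at least one of them is.
\end{itemize}
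The reply $s^r$ is \emph{legal} if
\begin{itemize}
\item[(G1)] $\op{s^r}$ is $\pi$-safe, and
\item[(G2)] for each leaf $\ell$ and each $\psi\in\Phi\setminus s^r_\ell$, some
cell at $\ell$ falsifies $\psi$ and has all its ancestors $\pi$-safe and outside
$Z_r$.
\end{itemize}
Solver must make legal replies, and a player who cannot move loses. The game is
finite, so one of the players has a winning strategy.

Two properties follow directly from the definition. Let $\pi$ extend $\pi'$.
\begin{itemize}
\item[(S1)] Every $\pi$-safe cell is $\pi'$-safe.
\item[(S2)] A $\pi'$-safe cell that belongs to all the sets played in $\pi$
after $\pi'$ is $\pi$-safe.
\end{itemize}

We first turn strategies of Solver into sentences. As in Solovay's construction
\cite{Sol}, we use a process that reacts to proofs about its own limit.

\begin{lemma}\label{solver}
We have $\M_T\models\Xi$ in each of the following cases:
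\begin{itemize}
\item[(i)] $\Xi$ has prefix $\forall^*\exists^*$ and Solver wins $G_1(\Xi)$;
\item[(ii)] $T$ is $\Sigma_1$-unsound and Solver wins $G_k(\Xi)$ for all $k$.
\end{itemize}
\end{lemma}

\begin{proof}
In case (i), put $K=1$ and fix arbitrary sentences $X_u$ for the universal
nodes.

In case (ii), take a false $\Sigma_1$-sentence provable in $T$. Inside $T$, let
$N$ be its least witness, and let $K$ be the largest $k\le N$ for which Solver
wins $G_k(\Xi)$. Then $K$ is $\Sigma_1$-definable, and $T\vdash K\ge k$ for each
standard $k$. For a universal node $u$ with last entry $i$, let $X_u$ be the
$i$th sentence in a primitive recursive enumeration of all sentences.

In both cases we define, by the recursion theorem, sentences $X_u$ for the
existential nodes and positions $\pi(t)$ in $G_K(\Xi)$. For a cell $c=(s,u,v)$,
let $[c]$ be the conjunction of $X_{u|1}^{v_1},\dots,X_u^{v_{|u|}}$ with the
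$\Sigma_2$-sentence `the last state in $\pi(t)$ is $s$ for all large $t$'.

Solver always follows the winning strategy with least code. The position
$\pi(0)$ consists of round $0$. Suppose that $t$ is a proof of $\neg[c]$, and
that the rules allow Spoiler to enlarge his last set in $\pi(t)$ by $c$. Then he
does so, Solver replies, and the result is $\pi(t+1)$. Otherwise
$\pi(t+1)=\pi(t)$.

The theory $T$ proves that $\pi(t)$ stabilises. Inside $T$, let $S$ be the last
state of the final position. The \emph{actual cell} at $u$ consists of $S$, $u$
and the truth values of $X_{u|1},\dots,X_u$.

For existential $u$, obtain $X_u$ from Lemma~\ref{select} with
$E=\{X_{u|j}:0<j<|u|\}$. Let $\gamma_b(t)$ say that $(S,u,vb)$ is $\pi(t)$-safe,
where $v$ lists the truth values of these sentences $X_{u|j}$. This formula is
tame, and it is decreasing in $t$ by (S1). The code of $X_u$ is primitive
recursive in $u$ and an index for the construction. So the appeal to the
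recursion theorem is justified.

From now on $u$ and $\ell$ are standard. Let $A_u(t)$ say that the actual cell
at $u$ is $\pi(t)$-safe.

\begin{claim}\label{safe}
$T\vdash A_u(0)$ and $T\vdash\forall t\,\Box A_u(t)$.
\end{claim}

\begin{proof}[Proof of Claim]
We use induction on $|u|$. For the empty node, $T\vdash\forall t\,A_u(t)$ by
(G1) and (S1). Now let $u^-$ be the parent of $u$. If $u$ is universal, then
$T\vdash\forall t\,(A_{u^-}(t)\to A_u(t))$. If $u$ is existential, then
$T\vdash\forall t\,(A_{u^-}(t)\to\gamma_0(t)\lor\gamma_1(t))$, and
Lemma~\ref{select}(a) applies.
\end{proof}

Fix a leaf $\ell$. For a subformula $\chi$ of $\varphi$, let $\chi^\circ$ say
that the actual cell at $\ell$ satisfies $\chi$. Since $Z_0=\emptyset$, the
sentence $A_\ell(0)$ gives $T\vdash\varphi^\circ$.

\begin{claim}\label{boxes}
$T\vdash(\psi\in S_\ell)\leftrightarrow\Box\psi^\circ$ for every $\psi\in\Phi$.
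\end{claim}

\begin{proof}[Proof of Claim]
Reason in $T$. Let $\pi$ be the final position and $Z$ its last set. We have
$\Box\neg[c]$ for every $c\in Z$.

Let $\psi\in S_\ell$. By Claim~\ref{safe} and $\Sigma_1$-completeness, it is
provable that the actual cell at $\ell$ is $\pi$-safe. It is also provable that
this cell has no ancestor in $Z$. Hence $\Box\psi^\circ$.

Now let $\psi\notin S_\ell$, and suppose $\Box\psi^\circ$. The cell $c$ given by
(G2) satisfies $\Box\neg[c]$. Let $c'$ be its shortest ancestor with
$\Box\neg[c']$. Then $c'$ is $\pi$-safe and is not in $Z$. There are three
cases.

\emph{Case} 1: $c'$ is a root cell. Then Spoiler would have added it to $Z$.

\emph{Case} 2: $c'$ is at a universal node. Since Spoiler did not add it, its
twin is in $Z$. Thus both twins are refutable, and so is their parent. This
contradicts the choice of $c'$.

\emph{Case} 3: $c'$ is at an existential node $u$. Let $b$ be its last bit and
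$c''$ its parent. Then $\Box(X_u^b\to\neg[c''])$. By Lemma~\ref{select}(b),
$\Box(\gamma_b(t)\to\neg[c''])$ for some $t$. But $c'$ is $\pi(t)$-safe by (S1),
so $\Box([c'']\to\gamma_b(t))$ by $\Sigma_1$-completeness. Hence
$\Box\neg[c'']$, again contradicting the choice of $c'$.
\end{proof}

By Claim~\ref{boxes} and induction on $\chi$, we get
$T\vdash\chi^\circ\leftrightarrow\chi(X_{\ell|1},\dots,X_\ell)$. Therefore
$T\vdash\varphi(X_{\ell|1},\dots,X_\ell)$ for every standard leaf. In case (i)
the parameters were arbitrary. In case (ii) every sentence occurs among the
children at each universal quantifier, and each existential choice depends only
on the preceding choices. So $\M_T\models\Xi$.
\end{proof}

For the converse, Spoiler has to react to solutions that are chosen after his
parameters. The flexible formulas of Kripke \cite{Kri} make this possible. Let
$\mathrm{Rfn}$ be the set of all sentences $\Box X\to X$.

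\begin{fact}\label{flex}
Let $T$ have infinite height, and let $\Delta$ be a finite set. There are
$\Sigma_1$-sentences $\sigma_\chi$, for $\chi\in\Delta$, with the following
property. For any sentences $\theta_\chi$ there is a $\Sigma_1$-sentence $\eta$
such that $T+\mathrm{Rfn}+\eta$ is consistent and
$T+\eta\vdash\sigma_\chi\leftrightarrow\Box\theta_\chi$ for all $\chi\in\Delta$.
\end{fact}

\begin{proof}
On a chain in a transitive frame, $\Box p\to p$ fails at no more than one point.
Hence $\GL$ proves $\Box\neg\bigwedge_{i<m}(\Box p_i\to p_i)\to\Box^{m+1}\bot$.
It follows that $U=T+\mathrm{Rfn}$ is consistent.

Let $\kappa(e)$ say that the least $U$-proof of a sentence of the form
$\neg\kappa(e')$ is a proof of $\neg\kappa(e)$. Provably, at most one $e$
satisfies $\kappa$. Each $U+\kappa(e)$ is consistent, since otherwise $U$ would
refute a true $\Sigma_1$-sentence. Regard $e$ as the code of a family
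$(e_\chi)_{\chi\in\Delta}$ of sentences, and put
$\sigma_\chi=\exists e\,(\kappa(e)\land\Box e_\chi)$. For $\eta$ take
$\kappa(e)$, where $e$ codes the given family.
\end{proof}

\begin{lemma}\label{spoiler}
If $T$ has infinite height and $\M_T\models\Xi$, then Solver wins $G_k(\Xi)$ for
every $k$.
\end{lemma}

\begin{proof}
Suppose that Spoiler has a winning strategy in $G_k(\Xi)$. Take an atom $p_u$
for each non-empty node, and write $\chi_\ell$ for
$\chi(p_{\ell|1},\dots,p_\ell)$. The truth values of these atoms and of the
formulas $\Box\psi_\ell$ determine a state and a cell at each node, which we
call \emph{actual}.

Consider the finitely many sequences $\pi=(Z_0,\dots,s^r)$ that obey the rules,
except possibly for (G1) and (G2) in the last round. Let $\alpha_{\pi,u}$ be the
modal formula saying that the actual cell at $u$ is $\pi$-safe, and let
$\alpha_\pi=\bigwedge_u\alpha_{\pi,u}$. Apply Fact~\ref{flex} to the set
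$\Delta$ of all formulas $\psi_\ell$ and $\alpha_\pi$.

Let $R(t)$ be the state in which $\psi\in R(t)_\ell$ iff $\sigma_{\psi_\ell}$
has a witness $\le t$. We define positions $\rho(t)$, each ending with a move of
Spoiler. Put $\rho(0)=(Z_0)$. Let $\pi$ be $\rho(t)$ followed by $R(t)$. If this
reply is legal and $\sigma_{\alpha_\pi}$ has a witness $\le t$, then $\rho(t+1)$
is $\pi$ followed by the move prescribed by Spoiler's strategy. Otherwise
$\rho(t+1)=\rho(t)$. Provably in $T$, the sequences $R(t)$ and $\rho(t)$
stabilise. Denote their limits by $R$ and $\rho$.

Now choose sentences $X_u$ along the tree. At a universal node $u$, use
Lemma~\ref{select} with $E=\{X_{u|j}:0<j<|u|\}$. Let $\gamma_b(t)$ say that
$(R,u,vb)$ is not in the last set of $\rho(t)$, where $v$ lists the truth values
of these sentences $X_{u|j}$. No set contains twins, so
$T\vdash\gamma_0(t)\lor\gamma_1(t)$. At an existential node, use a witness
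provided by $\M_T\models\Xi$.

Write $\chi^*$ for the result of substituting $X_u$ for each $p_u$ in $\chi$.
Then $T\vdash\varphi_\ell^*$ for all leaves $\ell$. Take $\eta$ from
Fact~\ref{flex} for the sentences $\theta_\chi=\chi^*$.

Let $M$ be any model of $T+\eta$. Let $Z$ be the last set of its final position
$\rho$, and let $\pi$ be $\rho$ followed by $R$. These are standard objects. In
$M$ the state $R$ is the actual state. Since $M\models\Box\eta$, the limit of
$R(t)$ is the actual state inside $\Box$ as well.

\begin{claim}\label{accept}
$M\models\Box\alpha_\pi^*$.
\end{claim}

\begin{proof}[Proof of Claim]
We show $M\models\Box\alpha^*_{\pi,u}$ by induction from the leaves. For a leaf
$\ell$, we have $\Box\varphi_\ell^*$, and $\Box\psi_\ell^*$ for all
$\psi\in R_\ell$. This suffices, since every state in $\pi$ is contained in $R$.

Let $u$ be another node. The safety condition for an existential child follows
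from the induction hypothesis. Consider a universal child $u'$ and a bit $b$.
Inside $\Box$, let $c_b$ be the extension to $u'$, by the bit $b$, of the actual
cell at $u$. The induction hypothesis gives
$\Box(X_{u'}^b\to\text{$c_b$ is $\pi$-safe})$. Under $\eta$, the consequent is a
Boolean combination of the $\sigma_{\psi_\ell}$ and the sentences $X_{u'|j}$
with $j<|u'|$. So Lemma~\ref{select}(b) yields
$$
\Box(c_b\notin Z\to\text{$c_b$ is $\pi$-safe}).
$$
It remains to treat each of the finitely many possible values $c\in Z$ of $c_b$.
Let $\pi'$ be the part of $\pi$ before the round in which $c$ was first played.
It is non-empty, as $Z_0=\emptyset$. The process went beyond $\pi'$, so
$M\models\Box\alpha^*_{\pi'}$. Thus, inside $\Box$, the actual cell at $u$ is
$\pi'$-safe, and hence so is $c_b$. If $c_b=c$, it is $\pi$-safe by (S2).
\end{proof}

So $\sigma_{\alpha_\pi}$ holds in $M$. Since the process stops at $\rho$, the
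reply $R$ is not legal. Call $M$ \emph{good} if $R$ satisfies (G1). By
Claim~\ref{accept}, every model of $T+\mathrm{Rfn}+\eta$ is good. So good models
exist.

Let $V$ be the sentence saying that the root cell of the actual state belongs to
the fixed finite set $Z$.

\begin{claim}\label{viol}
If $M$ is good, then $M\models\Diamond V$.
\end{claim}

\begin{proof}[Proof of Claim]
Condition (G2) fails for some $\ell$ and some $\psi\notin R_\ell$. Then
$M\models\Diamond\neg\psi_\ell^*$. Together with Claim~\ref{accept}, this shows
that $M\models\Diamond(\text{the actual cell at $\ell$ has an ancestor in $Z$})$.
By Lemma~\ref{select}(a), it is provable in $M$ that no actual cell at a
universal node is in $Z$. So the ancestor is the root cell.
\end{proof}

Choose a good $M$ whose final position $\rho$ is as long as possible. By
Claim~\ref{viol} and L\"ob's theorem, $M\models\Diamond(V\land\Box\neg V)$. In
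$M$ it is provable that $\eta$ and $\alpha_\pi^*$ hold and that the process
reaches $\rho$. Hence $T$ has a model $M'$ in which these three statements hold
together with $V\land\Box\neg V$.

Let $\rho'$ and $R'$ be the limits in $M'$. Then $\rho'$ extends $\rho$, and the
cell $\op{R'}$ is $\pi$-safe and belongs to $Z$. In particular $Z\ne\emptyset$,
so $Z$ was not played in round $0$. By (S1), $\op{R'}$ is safe for the rounds
completed in $\rho$. It belongs to all the sets played after these rounds, so
$M'$ is good by (S2).

By maximality, $\rho'=\rho$. But then Claim~\ref{viol} gives
$M'\models\Diamond V$, a contradiction.
\end{proof}

Lemmas~\ref{solver} and~\ref{spoiler} give the equivalences in
Theorems~\ref{main2} and~\ref{main3}. The game $G_1(\Xi)$ has exponentially many
cells, and so at most exponentially many rounds. Legality can be checked in
exponential time. Hence its winner can be found in alternating exponential time,
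that is, in exponential space. This proves Theorem~\ref{main2}.

The condition in Theorem~\ref{main3} is $\Pi^0_1$. So the machines whose
equation $\Xi_\D$ fails in $\M_T$ form a recursively enumerable set. By
Section~\ref{undec}, this set separates an effectively inseparable pair, and is
therefore creative. This completes the proof of Theorem~\ref{main3}.

\section{Applications to provability logic}\label{appl}

If $T$ is $\Sigma_1$-sound, then $T\vdash\Box X\lor\Box Y$ iff $T\vdash X$ or
$T\vdash Y$. So any combination of equations by conjunction and disjunction is
equivalent in $\M_T$ to a single equation. Theorems~\ref{main1} and~\ref{main2}
now give:

\begin{theorem}
Let $T$ be a $\Sigma_1$-sound theory. The positive $\forall^*\exists^*$ theory
of $\M_T$ is decidable and independent of $T$. The positive $\exists^*\forall$
theory of $\M_T$ is undecidable.
\end{theorem}

In particular, Shavrukov's separation of $\M_{\PA}$ from $\M_{\mathsf{ZF}}$
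cannot be achieved by a positive $\forall^*\exists^*$ sentence.

Negating Theorem~\ref{main1} shows that it is undecidable whether for all
$\bar X$ there is $Y$ making $\varphi(\bar X,Y)$ \emph{consistent} with $T$. By
Theorem~\ref{main2}, the same question with \emph{provable} is decidable. As a
by-product, the full $\forall^*\exists^*$ theory of $\M_{\PA}$, about which
Beklemishev and Visser asked \cite{BV}, is undecidable.

Two classical results illustrate the game. For \eqref{rosser}, Solver replies
$\emptyset$ as long as the cell with state $\Phi$ and $p$ true has no ancestor
in Spoiler's set. Afterwards he replies $\Phi$. This strategy wins, and we
recover Rosser's theorem.

Next consider
$$
\forall p\,\exists q\ \big(((p\land\Box p)\lor\Box\bot)\leftrightarrow\Box q\big).
$$
In round $1$, Spoiler plays all the cells at the universal node in which $p$ is
false. By (G2), the reply must contain $p$. By (G1), the equation must hold in
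this state for both values of $p$, so the reply also contains $\bot$. But then
its cells with $p$ true are not safe, and Solver loses. By the
Friedman--Goldfarb--Harrington theorem \cite{Vis}, every $\Sigma_1$-sentence
implied by $\Box\bot$ is equivalent to some $\Box Y$. So some sentence
$X\land\Box X$ is not equivalent to a $\Sigma_1$-sentence, although it implies
its own provability. The existence of such sentences is due to Kent \cite{Kent}.

\section{Conclusion}

Over theories of infinite height, solvability of one modal equation in sentences
is decidable when the unknowns may depend on all the parameters. It becomes
undecidable as soon as there is one parameter on which they may not depend. No
negation, and hence no universal modality, is needed for this.

We have not proved Theorem~\ref{main3} for $\Sigma_1$-sound theories.
Lemma~\ref{spoiler} covers them, but Lemma~\ref{solver}(ii) needs a provably
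existing nonstandard number in order to choose a game. It remains open whether
the positive theory of $\M_{\PA}$ is $\Pi^0_1$, and whether it coincides with
that of $\M_{\mathsf{ZF}}$.

\end{document}
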